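# On Optimal Finite-Sample Inference for Random Forests with Products of Matched Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matched sample variance estimator of Xu, Zhu and Shao grows groups of $M=\lfloor n/k\rfloor$ trees on disjoint subsamples and uses products of two trees from a group. We ask how much information lies in the product of all $M$. Averaged over groups, such a product is an exact e-value for the mean of any bounded U-statistic. We prove that it is optimal up to a small additive error, uniformly in the distribution, the kernel and the kernel size $k\le n/2$. For hypotheses near the truth and a suitable stake $\lambda$, its expected logarithm is within $\lambda^2/8+O(|\lambda|^3)$ of that of the best e-value. On every data set, its logarithm has a Gaussian expansion whose variance is the matched sample estimator. Both results rest on a new fact about random partitions: a weighted sum over the perfect matchings of a complete $k$-uniform hypergraph cannot vanish if all weights are within $1/6$ of one. The same holds for $k$-dimensional permanents, where the known radius has order $1/k$. At a fixed level of evidence, a branching version of matched sampling computes the e-value with $O(1/\mathrm{Var}(U_n))$ trees.

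## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and let $h$ be a symmetric kernel of size $k$ with mean $\theta=\theta(P)$. Writing $h(S)$ for its value on the observations indexed by $S$, the U-statistic of Hoeffding (1948) is
$$
U_n=\binom nk^{-1}\sum_{|S|=k}h(S).
$$
If $h$ is the prediction of a tree at a test point, then $U_n$ is the prediction of a subsampled random forest, and $k$ grows with $n$.

Confidence intervals for $\theta$ are usually justified in two steps. One is a central limit theorem (Mentch and Hooker, 2016; Wager and Athey, 2018; Peng, Coleman and Mentch, 2022). The other is ratio consistency of a variance estimator (Peng, Mentch and Stefanski, 2021; Juergens, 2025). For the second step, Xu, Zhu and Shao (2022) grow trees in *matched groups* of disjoint subsamples. Their estimator, which agrees with that of Wang and Lindsay (2014), is unbiased because two trees from one group are independent.

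However, all the trees in a group are independent, so their full product also has a known mean. This raises a question that does not seem to have been asked. If we multiply the trees in each group and average over groups, how much of the sample's information about $\theta$ do we keep? A single group can keep very little, since its precision is governed by the variance of one tree. We show that the average over groups keeps essentially all of it.

The paper makes three contributions.

1. We prove that the averaged product is, up to a factor close to one, a likelihood ratio of the whole sample. It follows that no e-value is appreciably better (Theorem 4.3 and Corollary 4.4). The error is additive and does not grow with $n$ or $k$.
2. We show that inverting the product gives an interval with finite-sample coverage whose width, on every data set, is controlled by the matched sample variance estimator (Corollary 4.6). We also give a branching algorithm for the product (Proposition 5.1).
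3. As the main tool, we prove a zero-free region for hypergraph matchings that does not depend on the edge size (Theorem 4.1). For multidimensional permanents it improves the region of Barvinok (2017) in every dimension from five on.

## 2. Variance of U-statistics and Matched Samples

Our only standing assumptions are that $h$ takes values in $[0,1]$ and that $M:=\lfloor n/k\rfloor\ge2$. The letters $C$ and $c$ denote positive absolute constants, and so do the constants in $O(\cdot)$. We write $(x)_j=x(x-1)\cdots(x-j+1)$ and $x_+=\max(x,0)$.

Let $g$ be a square-integrable symmetric kernel of size $k$, possibly complex, and let $v_j$ be the variance of its Hoeffding component of order $j$. Its U-statistic on $N$ observations has variance
$$
\sum_{j=1}^k\frac{(k)_j}{(N)_j}\,v_j\le\frac kN\,v_1+\Big(\frac kN\Big)^2\sum_{j\ge2}v_j. \tag{1}
$$
For $h$ itself, put
$$
h_1(x)=\mathrm E[h\mid X_1=x]-\theta,\qquad a^2=v_1=k\,\mathrm Eh_1^2,\qquad V^{(h)}=\mathrm{Var}\,h .
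$$
Then $a^2\le V^{(h)}\le1/4$, and $\mathrm{Var}(U_n)\asymp a^2/M$ whenever $Ma^2\ge1$. The ratio $V^{(h)}/a^2$ can be arbitrarily large.

A matched group $(S_1,\dots,S_M)$ is a uniformly random sequence of disjoint $k$-subsets of $\{1,\dots,n\}$. We write $\mathrm E^*$ for expectation given the data. The complete estimator of Xu, Zhu and Shao is $\frac12\mathrm E^*\{h(S_1)-h(S_2)\}^2-\mathrm E^*\{h(S_1)-U_n\}^2$, which equals
$$
\hat V=U_n^2-\mathrm E^*[h(S_1)h(S_2)]. \tag{2}
$$

## 3. Methodology

### 3.1 Existing Methods and Limitations

The inequalities of Hoeffding (1963) start from
$$
e^{\lambda M(U_n-\theta)}\le\mathrm E^*\prod_{i=1}^Me^{\lambda\{h(S_i)-\theta\}} .
$$
The right side has the same mean as the product over a single group. Bounds obtained in this way therefore involve $V^{(h)}/M$ in place of $\mathrm{Var}(U_n)$. This includes one of the empirical bounds of Peel, Anthoine and Ralaivola (2010).

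Maurer and Pontil (2018) obtain an empirical bound with the correct leading variance, but its remainder has order $k^2/n$. It is vacuous for $k\ge\sqrt n$. Minsker (2022) proves deviation bounds for larger $k$, stated in terms of the unknown variance.

### 3.2 A Multiplicative View

We use the averaged product itself as the statistic. For a hypothesized value $t\in[0,1]$ and a stake $\lambda\in[-1,1]$, define the *matched product*
$$
\mathcal E(\lambda,t)=\mathrm E^*\prod_{i=1}^M\big[1+\lambda\{h(S_i)-t\}\big].
$$
For a finite set $\Lambda\subset(0,1]$ and a level $\alpha\in(0,1)$, let $\ell=\log(2|\Lambda|/\alpha)$ and
$$
\mathcal C=\{t\in[0,1]:\ \mathcal E(\lambda,t)<e^\ell\text{ and }\mathcal E(-\lambda,t)<e^\ell\text{ for all }\lambda\in\Lambda\}.
$$

**Proposition 3.1.** *We have $\mathrm E\,\mathcal E(\lambda,t)=\{1+\lambda(\theta-t)\}^M$. The set $\mathcal C$ is an interval, and it contains $\theta$ with probability at least $1-\alpha$.*

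*Proof.* For a fixed group, the factors are independent, nonnegative and monotone in $t$. Apply Markov's inequality at $t=\theta$ and a union bound. ∎

An *e-value for $t$* is a nonnegative statistic whose mean is at most one under every law $Q$ with $\theta(Q)=t$. Its *evidence* under $P$ is its expected logarithm, the usual measure of its power (Grünwald, de Heide and Koolen, 2024; Larsson, Ramdas and Ruf, 2025). Let $\mathrm{opt}(P,t)$ be the supremum of the evidence over all e-values for $t$. These may use the raw data in any way and may be designed with knowledge of $P$ and $h$. By Jensen's inequality,
$$
\mathrm{opt}(P,t)\le n\,\mathrm{KL}(P\|Q)\quad\text{whenever }\theta(Q)=t. \tag{3}
$$
Our question is how close the evidence of $\mathcal E(\lambda,t)$ comes to $\mathrm{opt}(P,t)$.

### 3.3 The Incomplete Version

Let $\mathcal E_B$ be the average of the product over $B$ independent groups. It uses the same trees as the incomplete variance estimator, and Proposition 3.1 holds for it for every $B$.

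Its power is another matter. Since $\sqrt{1+x}\le1+x/2-x^2/12$ on $[-1,1]$,
$$
\mathrm E\sqrt{\mathcal E_B}\le\sqrt B\,\exp\{M\lambda(\theta-t)/2-M\lambda^2V^{(h)}/12\}. \tag{4}
$$
The optimal stake will turn out to satisfy $\theta-t\approx\lambda a^2$, with evidence of order $M\lambda^2a^2$. At this stake and a fixed level of evidence, (4) forces $B$ to grow exponentially in $V^{(h)}/a^2$. Section 5.1 removes this cost.

### 3.4 Relation to Existing Constructions

For $k=1$, the matched product is the constant-stake betting e-value for a bounded mean (Waudby-Smith and Ramdas, 2024). Its optimality follows from the duality of Honda and Takemura (2010). That argument relies on the constraint $\theta(Q)=t$ being linear in $Q$, which fails for $k\ge2$. Ram and Ramdas (2026) study optimal growth rates against general i.i.d. hypotheses. A growth rate concerns a fixed hypothesis and determines the evidence only up to $o(n)$.

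Averaging an e-value over data splits appears in Wasserman, Ramdas and Balakrishnan (2020). The weights in Section 4.2 solve the population equations of empirical likelihood for U-statistics (Wood, Do and Broom, 1996). They are also a tensor scaling. For fixed $k$, Barvinok and Samorodnitsky (2011) show that scaling approximates a sum over perfect matchings within a polynomial factor. For matrix permanents, finer approximations are given by McCullagh (2014) and Harchaoui, Liu and Pal (2024). Our approximation holds within a factor close to one, uniformly in $k$.

## 4. Theoretical Results

The matched product is a U-statistic whose order is nearly $n$. Its second moment is manageable, but its evidence depends on its lower tail. We control that tail by allowing complex stakes.

### 4.1 Zero-free Structure

Let a finite set $\Omega$ be divided into strata $\Omega_1,\dots,\Omega_d$, and fix positive integers $k_1,\dots,k_d$. A *block* is a set with exactly $k_j$ points in $\Omega_j$ for each $j$. Matched groups correspond to $d=1$.

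**Theorem 4.1 (Zero-free region).** *Suppose that $|\Omega_j|\ge mk_j$ for all $j$. Let $(S_1,\dots,S_m)$ be a uniformly random sequence of disjoint blocks, and let $g_1,\dots,g_m$ be complex functions on blocks with $|g_i|\le1/6$. Then*
$$
\mathrm E\prod_{i=1}^m\{1+g_i(S_i)\}\ne0 .
$$

Taking $k_j=1$ and $|\Omega_j|=m$ shows that a $d$-dimensional tensor with all entries within $1/6$ of one has a nonzero permanent. The largest earlier radius that we know of is in Barvinok (2017, Theorem 3.1). It is about $0.184$ for $d=4$ and $0.139$ for $d=5$, and it decays like $1/d$. No radius can reach $1$, so the constant order in Theorem 4.1 is optimal.

### 4.2 A Path of Alternative Distributions

For a function $w$ of one observation, write $w^{\otimes k}=w(X_1)\cdots w(X_k)$.

**Proposition 4.2.** *For complex $|\lambda|<1/12$ there are numbers $t_\lambda$ and bounded nonvanishing functions $w_\lambda$, holomorphic in $\lambda$, with $w_0=1$ and*
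$$
\mathrm Ew_\lambda=1,\qquad \mathrm E[h\,w_\lambda^{\otimes k}]=t_\lambda,\qquad \mathrm E\big[\{1+\lambda(h-t_\lambda)\}\,w_\lambda^{\otimes k}\,\big|\,X_1\big]=1 .
$$
*They satisfy*
$$
\sqrt k\,\|w_\lambda-1\|_2\le2|\lambda|a,\qquad |t_\lambda-\theta+\lambda a^2|\le14|\lambda|^2a^2. \tag{5}
$$
*For real $\lambda$, the measure $dQ_\lambda=w_\lambda\,dP$ is a probability law with $\theta(Q_\lambda)=t_\lambda$ and $k\,\mathrm{KL}(P\|Q_\lambda)=\frac12\lambda^2a^2\{1+O(\lambda)\}$.*

### 4.3 Main Results

**Theorem 4.3 (Likelihood ratio approximation).** *Let $y>0$. With probability at least $1-5e^{-y}$, simultaneously for all real $|\lambda|\le1/100$,*
$$
\Big|\log\mathcal E(\lambda,t_\lambda)-\sum_{i=1}^n\log\frac{dP}{dQ_\lambda}(X_i)\Big|\le200\,|\lambda|\,y .
$$
*Moreover, for these $\lambda$,*
$$
n\,\mathrm{KL}(P\|Q_\lambda)-\mathrm E\log\mathcal E(\lambda,t_\lambda)=\frac{\lambda^2}2\,\mathrm E\Big\{M(U_n-\theta)-\sum_{i=1}^nh_1(X_i)\Big\}^2+O(|\lambda|^3), \tag{6}
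$$
*and the expectation on the right is at most $1/4$.*

When $k$ divides $n$, that expectation equals $M^2\{\mathrm{Var}(U_n)-a^2/M\}$. The gap in (6) is thus proportional to the part of the variance that the leading Hoeffding term misses.

**Corollary 4.4 (Optimality).** *If $0<|t-\theta|\le a^2/200$, there is a stake with $|\lambda|\le2|t-\theta|/a^2$ such that*
$$
0\le\mathrm{opt}(P,t)-\mathrm E\log\mathcal E(\lambda,t)\le\lambda^2/8+C|\lambda|^3 .
$$

The bound (3) here has order $M\lambda^2a^2$, so the fraction of the evidence that is lost is $O(1/(Ma^2))$. For a fixed nondegenerate kernel and $|t-\theta|\asymp n^{-1/2}$, the additive loss is $O(1/n)$. For fixed $t$ it stays bounded while the evidence grows linearly in $n$.

The range of $t$ is optimal up to the constant. Take $h=\mathbf 1\{x_1=x_2\}$ on $\{0,1\}$, and let $P$ be Bernoulli$(\frac12+\epsilon)$. Then $\theta=\frac12+2\epsilon^2$ and $a^2=2\epsilon^2(1-4\epsilon^2)$. No law has $\theta(Q)<\frac12$, so $\mathrm{opt}(P,t)=\infty$ for $t<\frac12$. Hence $1/200$ cannot be replaced by a constant greater than $1$.

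The next two results are deterministic. They hold for any array of numbers $h(S)\in[0,1]$ indexed by $k$-subsets.

**Theorem 4.5 (Gaussian expansion).** *For $t\in[0,1]$ and $|\lambda|\le1/13$,*
$$
\Big|\log\mathcal E(\lambda,t)-M\log\{1+\lambda(U_n-t)\}+\binom M2\lambda^2\hat V\Big|\le C|\lambda|^3(1+M^2\hat V_+).
$$

**Corollary 4.6 (Width).** *Let $K=\lceil\log(2M/\alpha)\rceil$ and $\Lambda=\{e^{-j/K}:0\le j<K^2\}$, so that $\ell=\log(2K^2/\alpha)$. On every data set, every $t\in\mathcal C$ satisfies*
$$
|t-U_n|\le\sqrt{2(\ell+1)\hat V_+}+C\ell/M .
$$

Computing $\mathcal C$ requires neither $\hat V$ nor the constant $C$. A remainder of order $\min\{1,\log(1/\alpha)/M\}$ is unavoidable. For $h=\max$ on Bernoulli data, the all-zero sample has $\hat V=0$ and probability $(1-\theta)^{n/k}$. On that sample, any valid nonrandomized interval must contain $[0,1-\alpha^{k/n})$.

### 4.4 Proof Roadmap

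Theorem 4.1 is proved by induction on the number of blocks. As in Barvinok's argument, the induction tracks how much the expectation changes when a block is removed. Removing the $k$ points one at a time and adding worst-case changes costs a factor $k$. We instead note that these changes form a martingale. A swap identity compares its increments with those of a second martingale, and the total variance can then be bounded without any factor of $k$.

Theorems 4.3 and 4.5 share a pattern. We bound a holomorphic function from above on a disc by moment estimates. Theorem 4.1 gives it a holomorphic logarithm. The Borel–Carathéodory inequality then turns the upper bound into a two-sided bound.

## 5. Application to Random Forests

Trees usually involve extra randomness, drawn independently for each tree. Averaging over it replaces each factor of the product by its conditional mean. All results above therefore hold with $h$ taken to be the averaged tree. They place no condition on honesty, depth or the splitting rule.

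### 5.1 Branching Matched Samples

The cost in (4) arises because a few groups carry most of the average. We avoid it by copying groups with large products and discarding those with small ones, which is the splitting idea of Kahn and Harris (1951).

**Algorithm 1.** *Input:* the data, $0<|\lambda|\le1$, $t$ and $B$.

1. Divide the $M$ positions of a group into $J=\lceil M/r\rceil$ consecutive stages, each of at most $r=\lfloor\lambda^{-2}\rfloor$ positions. Start with $B$ empty groups.
2. At each stage, extend every current group independently, using random disjoint subsamples of the observations it has not yet used. Fit the new trees, and let $F$ be the product of $1+\lambda(h-t)$ over them.
3. At the end of the stage, replace the group by $\lfloor F+\eta\rfloor$ copies, where $\eta$ is an independent uniform variable on $[0,1)$.

*Output:* $\hat{\mathcal E}$, the final number of groups divided by $B$.

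**Proposition 5.1.** *We have $\mathrm E^*\hat{\mathcal E}=\mathcal E(\lambda,t)$, so $\hat{\mathcal E}$ is an e-value for $t$ for every $B$. Suppose that $|\lambda|\le1/100$, $M\lambda^2a^2\le\kappa$ and $0\le M\lambda(\theta-t)\le\kappa$. Then the expected number of trees is at most $BMe^\kappa$, and*
$$
\mathrm E\{\hat{\mathcal E}-\mathcal E(\lambda,t)\}^2\le Ce^{C\kappa}\,(1+M\lambda^2)/B .
$$

For $t=t_\lambda$, (5) allows $\kappa=2M\lambda^2a^2$, which has the order of the evidence. A root mean squared error $\varepsilon\le1$ then costs at most $Ce^{C\kappa}\varepsilon^{-2}M/a^2$ trees in expectation. For fixed $\kappa$ and $\varepsilon$, and $Ma^2\ge1$, this is $O(1/\mathrm{Var}(U_n))$. When the tree variance has order one, an ordinary forest needs as many trees just to bring its Monte Carlo error below its sampling error.

### 5.2 Extension to Fixed Designs

With fixed covariates the observations are not identically distributed, and the trees have different means. The matched product remains valid up to a small factor.

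**Proposition 5.2.** *Let $X_1,\dots,X_n$ be independent with arbitrary laws, and let $\theta=\mathrm EU_n$. Then $\mathrm E\,\mathcal E(\lambda,\theta)\le e^{\lambda^2}$ for $|\lambda|\le c$.*

Thus, if $\Lambda\subset(0,c]$, the interval $\mathcal C$ has coverage at least $1-e^{c^2}\alpha$.

## 6. Discussion

Products of two matched trees estimate the variance of a forest. Products of all $M$ recover its likelihood ratio against a nearby law, and with it almost all the available evidence. Several limitations remain.

First, the results hold for all $k\le n/2$, but they are informative only when $n/k$ is large. The example after Corollary 4.6 shows that distribution-free intervals cannot avoid this. The constants in our error bounds are large, and we report no simulations.

Secondly, optimality is proved among e-values, and the optimal stake depends on $P$. The interval $\mathcal C$ pays $2\log K$ for not knowing the stake, and its multiplier is about $\sqrt{2\ell}$ rather than a normal quantile. Proposition 5.1 bounds the cost of one pair $(\lambda,t)$, not of the whole interval.

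Lastly, the target is the mean of the forest, so its bias for the regression function is not addressed. We also do not treat unbounded kernels.

## Appendix A. Proof of Main Results

The proofs use Theorem 4.1 and the lemmas of Appendix D, none of which depends on this appendix.

### A.1 Proof of Corollary 4.4

For real $|\lambda|\le1/100$, (5) gives $\theta-t_\lambda=\lambda a^2\vartheta_\lambda$ with $0.86\le\vartheta_\lambda\le1.14$. By continuity, $t=t_\lambda$ for some such $\lambda$, and $|\lambda|\le2|t-\theta|/a^2$. The upper bound follows from (3) with $Q=Q_\lambda$ and from (6). The lower bound holds because $\mathcal E(\lambda,t)$ is an e-value for $t$. ∎

### A.2 Proof of Theorem 4.3

For complex $|\lambda|<1/12$, define
$$
L(\lambda)=\mathcal E(\lambda,t_\lambda)\prod_{i=1}^nw_\lambda(X_i).
$$

**Step 1: $L$ has a logarithm.** By (5) and $a\le1/2$,
$$
\|w_\lambda^{\otimes k}\|_2^2=(1+\|w_\lambda-1\|_2^2)^k\le e^{|\lambda|^2}\le1.01^2. \tag{7}
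$$
Since $t_\lambda-\frac12=\mathrm E[(h-\frac12)w_\lambda^{\otimes k}]$, we get $|h-t_\lambda|\le1.01$. Thus $|\lambda(h-t_\lambda)|<1/6$, and Theorem 4.1 shows that $L$ has no zeros, whatever the data. As $L(0)=1$, we may write $\log L=\sum_{j\ge1}c_j\lambda^j$.

**Step 2: an upper bound.** Let $\gamma=\{1+\lambda(h-t_\lambda)\}w_\lambda^{\otimes k}-1$. Distributing the weights among the subsamples gives
$$
L(\lambda)=\mathrm E^*\Big[\prod_{i=1}^M\{1+\gamma(S_i)\}\prod_{j\notin S_1\cup\dots\cup S_M}w_\lambda(X_j)\Big].
$$
By Proposition 4.2, $\mathrm E[\gamma\mid X_1]=0$. In particular $\mathrm EL(\lambda)=1$. By (7),
$$
\|\gamma\|_2\le(e^{|\lambda|^2}-1)^{1/2}+1.01^2|\lambda|\le2.1|\lambda| .
$$

Fix the union $S_1\cup\dots\cup S_M$, and let $|\lambda|\le1/24$. Apply Lemma D.3 with $v_1=0$. The average of the first product over the partitions of this union has $L^2$ norm at most $\sum_{l\ge0}(2e\|\gamma\|_2)^l\le2$. The second product is independent of this average and has fewer than $k$ factors, so its norm is at most $1.01$. Averaging over the union gives $\|L(\lambda)\|_2\le2.02$.

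Put $\Xi=\max_{|\lambda|\le1/48}\log|L(\lambda)|\ge0$. By Cauchy's formula, $e^\Xi$ is at most twice the mean of $|L|$ on the circle of radius $1/24$. Hence $\mathrm Ee^\Xi\le5$.

**Step 3: two-sided bounds.** Lemma D.5 gives $|c_j|\le2\cdot48^j\,\Xi$. For $|\lambda|\le1/100$ this yields
$$
|\log L(\lambda)|\le200|\lambda|\,\Xi,\qquad|\log L(\lambda)-c_1\lambda-c_2\lambda^2|\le C|\lambda|^3\,\Xi .
$$
The first claim follows because $\mathrm P(\Xi>y)\le5e^{-y}$.

Next, $L=1+c_1\lambda+(c_2+c_1^2/2)\lambda^2+\cdots$ has mean one for every $\lambda$. Since $\mathrm Ee^\Xi<\infty$, we may take expectations term by term. This gives $\mathrm Ec_1=0$ and $\mathrm Ec_2=-\mathrm Ec_1^2/2$. By (8) below, $c_1=L'(0)=M(U_n-\theta)-\sum_ih_1(X_i)$. For real $\lambda$,
$$
\mathrm E\log L(\lambda)=\mathrm E\log\mathcal E(\lambda,t_\lambda)-n\,\mathrm{KL}(P\|Q_\lambda),
$$
so (6) follows. Finally, orthogonality of the Hoeffding components and $1-Mk/n\le k/n$ give
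$$
\mathrm Ec_1^2=\Big(1-\frac{Mk}n\Big)^2\frac nk\,v_1+M^2\sum_{j\ge2}\frac{(k)_j}{(n)_j}v_j\le\sum_{j\ge1}v_j\le\frac14 .\qquad∎
$$

### A.3 Proof of Proposition 4.2

Let $\mathcal H$ be the space of complex mean-zero functions in $L^2(P)$, with norm $\|u\|_{\mathcal H}=\sqrt k\,\|u\|_2$. For $u\in\mathcal H$ and $w=1+u$, define
$$
t(u)=\mathrm E[h\,w^{\otimes k}],\qquad G(u)=\mathrm E\big[\{h-t(u)\}w^{\otimes k}\,\big|\,X_1\big].
$$
Then $G$ is a polynomial map from $\mathcal H$ to itself, and $G(0)=h_1$ has norm $a$. By Bessel's inequality, $\|G(u)\|_{\mathcal H}\le\|\{h-t(u)\}w^{\otimes k}\|_2$.

If $\|u\|_{\mathcal H}\le1$, then $\|w^{\otimes k}\|_2\le\sqrt e$ and $|h-t(u)|\le(1+\sqrt e)/2$. Hence $\|G(u)\|_{\mathcal H}\le3$. By Cauchy's estimate along complex lines, $G$ is $6$-Lipschitz on the ball of radius $1/2$.

For $|\lambda|<1/12$, the map $u\mapsto-\lambda G(u)$ is therefore a contraction of that ball with constant $1/2$. Its iterates from $0$ are polynomials in $\lambda$ and converge uniformly. So its fixed point $u_\lambda$ is holomorphic, and it is real for real $\lambda$. Put $w_\lambda=1+u_\lambda$ and $t_\lambda=t(u_\lambda)$. The equation $w_\lambda+\lambda G(u_\lambda)=1$ is the third identity of the proposition.

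This equation also lets us choose the version
$$
w_\lambda(x)=\frac1{1+\lambda\{H_\lambda(x)-t_\lambda\}},\qquad H_\lambda(x)=\mathrm E\Big[h(x,X_2,\dots,X_k)\prod_{j=2}^kw_\lambda(X_j)\Big]. \tag{8}
$$
Indeed, $H_\lambda(x)$ and $t_\lambda$ both lie within $\sqrt e/2$ of $1/2$. Hence this version is holomorphic for each $x$, never vanishes, satisfies $|w_\lambda-1|\le2|\lambda|$, and is positive for real $\lambda$.

The Lipschitz bound gives $\|u_\lambda\|_{\mathcal H}\le|\lambda|a+\frac12\|u_\lambda\|_{\mathcal H}$. Therefore
$$
\|u_\lambda\|_{\mathcal H}\le2|\lambda|a,\qquad\|u_\lambda+\lambda h_1\|_{\mathcal H}\le12|\lambda|^2a. \tag{9}
$$
Write $w_\lambda^{\otimes k}=1+\sum_ju_\lambda(X_j)+R$ and $s=\|u_\lambda\|_{\mathcal H}^2\le1$. Then $\|R\|_2^2=(1+s/k)^k-1-s\le s^2$. Also
$$
t_\lambda-\theta=k\,\mathrm E[h_1u_\lambda]+\mathrm E[(h-\theta)R].
$$
By (9), the first term is within $12|\lambda|^2a^2$ of $-\lambda a^2$. The second has modulus at most $s/2\le2|\lambda|^2a^2$. This proves (5).

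Finally, for real $\lambda$,
$$
\mathrm{KL}(P\|Q_\lambda)=\mathrm E[u_\lambda-\log(1+u_\lambda)]=\tfrac12\mathrm Eu_\lambda^2\,\{1+O(\lambda)\},
$$
and (9) gives the stated value. ∎

### A.4 Proof of Theorem 4.5

Let $g=h-U_n$, $\Gamma=M^2\hat V$ and $\mu_m=\mathrm E^*\prod_{i\le m}g(S_i)$. Then $\mu_1=0$, and $\mu_2=-\hat V$ by (2). Consider
$$
Z(z)=\mathrm E^*\prod_{i=1}^M\{1+zg(S_i)\}=1+\sum_{m=2}^M\binom Mm\mu_mz^m .
$$
On $|z|\le1/6$ it has no zeros, by Theorem 4.1. On the same disc, Lemmas D.2 and D.4 give $\log|Z|\le\log6+11\Gamma_+/36\le2(1+\Gamma_+)$. By Lemma D.5,
$$
\Big|\log Z(z)+\binom M2\hat Vz^2\Big|\le C|z|^3(1+\Gamma_+)\qquad\text{for }|z|\le1/12 .
$$

With $D=U_n-t$ and $z=\lambda/(1+\lambda D)$, we have $\mathcal E(\lambda,t)=(1+\lambda D)^MZ(z)$. Here $|z|\le\frac{13}{12}|\lambda|\le\frac1{12}$ and $|z^2-\lambda^2|\le C|\lambda|^3$. Lemma D.2 gives $|\Gamma|\le1+\Gamma_+$, and the claim follows. ∎

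### A.5 Proof of Corollary 4.6

We have $K\ge2$ and $1\le\ell\le2K$. The claim is trivial for $M<20$, so assume $M\ge20$. Replacing $(h,t)$ by $(1-h,1-t)$ if necessary, assume $D=U_n-t\ge0$.

Let $\lambda\in\Lambda$ with $\lambda\le1/13$. Then $\log\mathcal E(\lambda,t)<\ell$ and $\log(1+\lambda D)\ge\lambda D/(1+\lambda)$. With $\bar\Gamma=\max(\Gamma_+,800\ell)$, Theorem 4.5 gives
$$
MD\le\ell/\lambda+\lambda\bar\Gamma/2+C(\ell+\lambda^2\bar\Gamma).
$$

Put $\lambda^*=(2\ell/\bar\Gamma)^{1/2}$. Since $\Gamma\le M/2$ by Lemma D.2, we have $1/M\le\lambda^*\le1/20$. The grid extends below $1/M$, so some $\lambda\in\Lambda$ satisfies $|\log(\lambda/\lambda^*)|\le1/(2K)$. This $\lambda$ is at most $e^{1/4}/20<1/13$. For it,
$$
MD\le\sqrt{2\ell\bar\Gamma}\,\cosh\{1/(2K)\}+C\ell .
$$
It remains to note that $\ell\cosh^2\{1/(2K)\}\le\ell+1$ and $\sqrt{\bar\Gamma}\le\sqrt{\Gamma_+}+\sqrt{800\ell}$. ∎

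## Appendix B. Proof of the Zero-free Structure

Call $R\subset\Omega$ *$p$-large* if $|R\cap\Omega_j|\ge pk_j$ for all $j$. For $I\subset\{1,\dots,m\}$ and an $|I|$-large set $R$, let $Z_I(R)$ be the mean of $\prod_{i\in I}\{1+g_i(S_i)\}$ over disjoint blocks in $R$. Set $Z_\emptyset=1$.

Let $S$ be a uniform block in $R$. We prove the following statements by induction on $p=|I|$.

- **(a)** If $R$ is $p$-large and $i\in I$, then $|Z_I(R)-Z_{I\setminus i}(R)|\le\frac5{24}|Z_{I\setminus i}(R)|$.
- **(b)** If $R$ is $(p+1)$-large, then $\|Z_I(R\setminus S)\|_2\le\frac54|Z_I(R)|$.

Statement (a) implies Theorem 4.1. Both statements are trivial for $p=0$, so let $p\ge1$.

**Proof of (a).** By symmetry, $\mathrm EZ_{I\setminus i}(R\setminus S)=Z_{I\setminus i}(R)$. Conditioning on block $i$ therefore gives
$$
Z_I(R)-Z_{I\setminus i}(R)=\mathrm E[g_i(S)Z_{I\setminus i}(R\setminus S)].
$$
By (b) for $p-1$, the modulus is at most $\frac16\cdot\frac54|Z_{I\setminus i}(R)|$.

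**Proof of (b).** Let $k=\sum_jk_j$. Give each position $q\in\{1,\dots,k\}$ a stratum $j(q)$, using stratum $j$ exactly $k_j$ times. Choose distinct points $s_1,x_1,\dots,s_k,x_k$ of $R$ uniformly, subject to $s_q,x_q\in\Omega_{j(q)}$. Define
$$
S=\{s_1,\dots,s_k\},\qquad S'=\{x_1,\dots,x_k\},\qquad R_q=R\setminus\{x_1,\dots,x_q\}.
$$
Let $\mathcal F_q=\sigma(x_1,\dots,x_q)$ and $\mathcal G_q=\sigma(s_1,x_1,\dots,s_q,x_q)$. By symmetry, $Y_q=Z_I(R_q)$ is an $\mathcal F_q$-martingale from $Y_0=Z_I(R)$ to $Y_k=Z_I(R\setminus S')$.

*Step 1: a swap identity.* Let $\tau_q$ be the measure-preserving map that exchanges $s_q$ and $x_q$. For $i\in I$, put
$$
\Psi_i=\{1+g_i(S)\}\,Z_{I\setminus i}(R\setminus(S\cup S')),\qquad\Phi_i=g_i(S)\,Z_{I\setminus i}(R\setminus(S\cup S')).
$$
Then $\mathrm E[\Psi_i\mid\mathcal F_q]=Y_q$.

Fix $x_1,\dots,x_q$, and draw $p$ disjoint blocks uniformly from $R_{q-1}$. Each block contains $x_q$ with probability
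$$
\pi_q=k_{j(q)}/|R_{q-1}\cap\Omega_{j(q)}|\le1/p .
$$
Given that no block contains $x_q$, the blocks are uniform in $R_q$, and the product has mean $Y_q$. Given that block $i$ contains $x_q$, that block has the law of $(S\setminus s_q)\cup x_q$, and the others are uniform in its complement in $R_{q-1}$. The product then has mean $\mathrm E[\Psi_i\circ\tau_q\mid\mathcal F_q]$. Hence
$$
Y_{q-1}-Y_q=\pi_q\sum_{i\in I}\mathrm E[\Psi_i\circ\tau_q-\Psi_i\mid\mathcal F_q]=\pi_q\sum_{i\in I}\mathrm E[\Phi_i\circ\tau_q-\Phi_i\mid\mathcal F_q]. \tag{10}
$$
The last equality holds because $\tau_q$ does not change $S\cup S'$.

*Step 2: a second martingale.* Let $\Delta_{i,q}=\mathrm E[\Phi_i\mid\mathcal G_q]-\mathrm E[\Phi_i\mid\mathcal G_{q-1}]$. The map $\tau_q$ preserves $\mathcal G_q$ and fixes every $\mathcal G_{q-1}$-measurable variable. Therefore
$$
\mathrm E[\Phi_i\circ\tau_q-\Phi_i\mid\mathcal G_q]=\Delta_{i,q}\circ\tau_q-\Delta_{i,q}.
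$$
Since $\mathcal F_q\subset\mathcal G_q$, (10) gives $\|Y_q-Y_{q-1}\|_2\le\frac2p\sum_i\|\Delta_{i,q}\|_2$. By Cauchy–Schwarz and orthogonality of martingale increments,
$$
\|Y_k-Y_0\|_2^2\le\frac4p\sum_{i\in I}\sum_{q=1}^k\|\Delta_{i,q}\|_2^2\le4\max_{i\in I}\|\Phi_i\|_2^2 .
$$

*Step 3: closing the induction.* Apply (b) for $p-1$ first to the $p$-large set $R\setminus S'$ and then to $R$. Then apply (a). This gives
$$
\|\Phi_i\|_2\le\frac16\Big(\frac54\Big)^2|Z_{I\setminus i}(R)|\le\frac16\cdot\frac{25}{16}\cdot\frac{24}{19}\,|Y_0|=\frac{25}{76}\,|Y_0| .
$$
Thus $\|Y_k\|_2^2\le\{1+(25/38)^2\}|Y_0|^2\le(5/4)^2|Y_0|^2$, which is (b). ∎

## Appendix C. Proof of Results in the Application Section

### C.1 Proof of Proposition 5.1

Given the data, the $B$ initial groups evolve independently. Let $N$ be the final number of descendants of one of them. Given $F$, the number of copies $\nu=\lfloor F+\eta\rfloor$ satisfies $\mathrm E\nu=F$ and $\mathrm E\nu(\nu-1)\le F^2$.

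Let $F_1,\dots,F_J$ be the stage products along one uniform matched group. Induction over the stages gives $\mathrm E^*N=\mathrm E^*[F_1\cdots F_J]=\mathcal E(\lambda,t)$.

Put $\mu=1+\lambda(\theta-t)$, so that $1\le\mu^M\le e^\kappa$. At any stage the expected number of descendants is at most $\mu^M$. This gives the bound on the number of trees.

Now classify the ordered pairs of distinct final descendants by the stage at whose end they separate. This gives
$$
\mathrm E^*[N(N-1)]\le\sum_{j=1}^J\mathrm E^*[F_1\cdots F_{j-1}F_j^2\,\mathcal R_j^2].
$$
Here $\mathcal R_j$ is the mean of the product over the $m_j$ positions after stage $j$, with subsamples drawn from the observations still unused.

For fixed index sets, $F_1,\dots,F_j,\mathcal R_j$ depend on disjoint observations and are independent. If stage $j$ has $r_j\le\lambda^{-2}$ positions, then
$$
\mathrm EF_j=\mu^{r_j},\qquad \mathrm EF_j^2\le(\mu^2+\lambda^2/4)^{r_j}\le e^{1/4}\mu^{2r_j}.
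$$
Lemma D.3 with $g=\lambda(h-\theta)/\mu$, followed by Lemma D.4, gives
$$
\|\mathcal R_j\|_2\le6\mu^{m_j}\exp(11M\lambda^2a^2).
$$
Hence $\mathrm EN^2\le CJe^{C\kappa}$. The claim follows from $J\le1+2M\lambda^2$ and $\mathrm E(\hat{\mathcal E}-\mathcal E)^2\le\mathrm EN^2/B$. ∎

### C.2 Proof of Proposition 5.2

By independence, $\mathrm E\,\mathcal E(\lambda,\theta)$ is the matched product of the deterministic array $\mathrm Eh(S)$, whose average is $\theta$. Let $\Gamma$ be the value of $M^2\hat V$ for this array. By Theorem 4.5,
$$
\log\mathrm E\,\mathcal E(\lambda,\theta)\le-\frac{M-1}{2M}\lambda^2\Gamma+C|\lambda|^3(1+\Gamma_+).
$$
Take $|\lambda|\le\min\{1/13,1/(4C)\}$. If $\Gamma\ge0$, the right side is at most $\lambda^2/4$. Otherwise $-1\le\Gamma<0$ by Lemma D.2, and it is at most $3\lambda^2/4$. ∎

## Appendix D. Technical Lemmas

The first lemma is due to Carlen, Lieb and Loss (2006) for single points, and is a case of the inequalities of Barthe et al. (2011). We include their semigroup argument.

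**Lemma D.1.** *Let $T_1,\dots,T_m$ be uniformly random disjoint subsets of $\{1,\dots,n\}$ with prescribed sizes. Then $\mathrm E\prod_i|f_i(T_i)|\le\prod_i\|f_i(T_i)\|_2$ for all functions $f_i$.*

*Proof.* Write $T_i=\sigma(A_i)$, with $\sigma$ a uniform permutation and the $A_i$ fixed and disjoint. We may assume $f_i>0$. Let $\mathcal Lf(\sigma)=\sum_\tau\{f(\sigma\tau)-f(\sigma)\}$, summed over all transpositions. The sum is unchanged if $\sigma\tau$ is replaced by $\tau\sigma$, so $\mathcal L$ preserves the functions of $\sigma(A_i)$.

Put $f_{i,s}=(e^{s\mathcal L}f_i^2)^{1/2}$, $\Pi_s=\prod_if_{i,s}$ and $\rho_{i,\tau}=f_{i,s}(\sigma\tau)/f_{i,s}(\sigma)$. For each $\tau$, at most two of the $\rho_{i,\tau}$ differ from $1$. Hence
$$
\partial_s\Pi_s=\Pi_s\sum_\tau\sum_i\frac{\rho_{i,\tau}^2-1}2\ge\Pi_s\sum_\tau\Big(\prod_i\rho_{i,\tau}-1\Big)=\mathcal L\Pi_s .
$$
So $\mathrm E\Pi_s$ is nondecreasing in $s$, and its limit is $\prod_i\|f_i\|_2$. ∎

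**Lemma D.2.** *In the notation of Appendix A.4, $-1\le\Gamma\le M/2$, and*
$$
M^m|\mu_m|\le\big(2m\Gamma_++\tfrac32m^2\big)^{m/2}\qquad\text{for }2\le m\le M .
$$

*Proof.* The functions on $k$-subsets split into orthogonal levels $j=0,\dots,k$ (see Filmus, 2016). Level $j$ is spanned by the functions
$$
\chi(S)=\prod_{l=1}^j\big(\mathbf 1\{x_l\in S\}-\mathbf 1\{y_l\in S\}\big)
$$
built from $2j$ distinct points. Such a $\chi$ is defined on sets of every size, and it satisfies $\chi(T^c)=(-1)^j\chi(T)$. Its average over the $r$-subsets of $T$ is $\chi(T)(r)_j/(|T|)_j$.

Let $W_j$ be the squared norm of $g$ at level $j$. Then $W_0=0$ and $\sum_jW_j\le1/4$. The two properties of $\chi$ give
$$
\hat V=\sum_{j\ge1}(-1)^{j+1}\frac{(k)_j}{(n-k)_j}W_j .
$$
Put $b=k/(n-k)$, so that $1/M<b\le1/(M-1)$. Then $\hat V\le b/4$ and $|\hat V-bW_1|\le b^2/4$. These imply $-1\le\Gamma\le M/2$ and $MW_1\le\Gamma_++1/2$.

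Let $N=k\lfloor M/m\rfloor$, so that $k/N\le2m/M$. Let $\bar g(T)$ be the average of $g$ over the $k$-subsets of $T$. For a uniform $N$-subset $T$, the same two properties give
$$
\mathrm E^*\bar g(T)^2=\sum_{j\ge1}\frac{(k)_j\,(n-N)_j}{(N)_j\,(n-k)_j}W_j\le\frac{2m}MW_1+\frac{m^2}{M^2}\le\frac{2m\Gamma_++\frac32m^2}{M^2}.
$$
We can generate $S_1,\dots,S_m$ by drawing disjoint $N$-subsets $T_1,\dots,T_m$ and then one $k$-subset of each. Thus $\mu_m=\mathrm E^*\prod_i\bar g(T_i)$, and Lemma D.1 completes the proof. ∎

**Lemma D.3.** *Let $g$ be a complex symmetric kernel of size $k$ with mean zero, variance $v$ and first-order variance $v_1$. On at least $mk$ i.i.d. observations,*
$$
\Big\|\mathrm E^*\prod_{i=1}^m\{1+g(S_i)\}\Big\|_2\le1+\sum_{l\ge1}\frac{(2lmv_1+4l^2v)^{l/2}}{l!}.
$$

*Proof.* The term of degree $l$ in the expanded product is $\binom ml\mathrm E^*\prod_{i\le l}\bar g(T_i)$, where the $T_i$ are disjoint sets of size $k\lfloor m/l\rfloor$. For fixed $T_i$, the factors are independent U-statistics with mean zero. By (1), each has variance at most $2lv_1/m+4l^2v/m^2$. Apply Minkowski's inequality and $\binom ml\le m^l/l!$. ∎

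**Lemma D.4.** *For $0\le z\le1/6$ and $y\ge0$,*
$$
1+\sum_{m\ge1}\frac{z^m}{m!}\big(2my+\tfrac32m^2\big)^{m/2}\le6e^{11z^2y}.
$$

*Proof.* Use $(A+B)^{m/2}\le(2A)^{m/2}+(2B)^{m/2}$ and $m^m\le e^mm!$. The $m$th term is then at most
$$
(4ez^2y)^{m/2}/\sqrt{m!}+(\sqrt3\,ez)^m .
$$
By Cauchy–Schwarz with weights $2^{-m}$, the first parts sum to at most $e^{4ez^2y}$. The second parts sum to at most $4$, since $\sqrt3\,e/6<4/5$. ∎

**Lemma D.5 (Borel–Carathéodory).** *If $f(z)=\sum_{j\ge1}c_jz^j$ is holomorphic near the disc $|z|\le R$ and $\mathrm{Re}\,f\le A$ on that disc, then $|c_j|\le2A/R^j$.*

*Proof.* For $j\ge1$,
$$
c_jR^j=-\frac1\pi\int_0^{2\pi}\{A-\mathrm{Re}\,f(Re^{i\phi})\}e^{-ij\phi}\,d\phi .
$$
The expression in braces is nonnegative and has mean $A$. ∎
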